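# Spatial panel data models with unknown spatial weights and an unknown matrix function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spatial model, shocks spread through a multiplier $F(G)$. The weights matrix $G$ records who interacts with whom, and the matrix function $F$ records how direct links compound. The spatial autoregressive (SAR) and matrix exponential (MESS) specifications are two choices of $F$. We show that both objects can be learned at once when the weights are an unknown function of distance and $F$ is an unknown increasing function. Identification comes from irregularity of the map. On a complete ring every SAR is exactly a MESS, while on maps with random vacancies the pair is identified, with a stability constant that does not depend on the size of the map. Moment conditions built from commutators eliminate $F$. They give an eigenvector estimator of the weight function that attains the minimax rate for known $F$, even from one cross-section. We also estimate $F$, and construct a $\sqrt{nT}$-consistent test between SAR and MESS with nonparametric weights. Fixed effects, dynamics and heteroskedasticity need not be modelled.

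*JEL classification:* C14, C21, C23

*Keywords:* Unknown spatial weights, matrix exponential spatial specification, identification, commutator, minimax rate, model selection

## 1. Introduction

This paper studies spatial panel data models in which neither the spatial weights nor the rule that turns weights into spillovers is specified. The SAR model uses the multiplier $(I_n-G)^{-1}$. The MESS of LeSage and Pace (2007) uses $e^{G}$; see also Debarsy, Jin and Lee (2015). The two attribute different shares of a given spillover to direct and indirect links. They therefore disagree about what happens when a link or a unit is removed.

The literature relaxes one of the two choices at a time. Pinkse, Slade and Brett (2002) and Sun (2016) estimate the weights as an unknown function of distance within the SAR model. Han and Lee (2013) and Liu and Lee (2019) test SAR against MESS with known weights. Gupta, Qu and Zhang (2026) estimate nonparametric weights in a spatial dynamic panel data (SDPD) model under either specification. Their simulations show that choosing the wrong one damages coverage, and they leave testing and selection between the two as an open problem.

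It is not clear in advance that this problem has a solution. A flexible weight function might absorb the higher-order terms of any matrix function, and on a regular ring it does so exactly. We show that irregularity of the map prevents this, for all increasing matrix functions at once. There are four results.

1. **Identification.** On maps with random vacancies, the weight function $g$ and the matrix function $F$ are jointly and globally identified up to a common scale. The multiplier determines them in a Lipschitz manner (Theorem 1).
2. **The role of the map.** On a ring, the squared distance from a nearest-neighbour SAR to the whole class of MESS models has the exact order of the number of vacant sites (Theorem 2).
3. **Estimation.** An eigenvector estimator recovers a weight function of smoothness $s$ at the rate $(nT)^{-s/(2s+1)}$. No estimator does better, even if $F$ is known. The function $F$ can then be estimated without any parametric form (Theorem 3).
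4. **SAR against MESS.** In a family that nests both, the shape parameter has a $\sqrt{nT}$-consistent and asymptotically normal estimator, with $g$ nonparametric and as few as two periods (Theorem 4).

The argument starts from the fact that $G$ commutes with $F(G)$. This observation is not new. Barsotti et al. (2014), De Castro, Espinasse and Rochet (2017) and Segarra et al. (2017) use it to recover a graph from an unknown function of its adjacency matrix. They require an accurate estimate of that entire matrix function or of its eigenvectors, which a short panel cannot supply. Qi and Ranard (2019) and Bairey, Arad and Lindner (2019) recover a finitely parametrized quantum Hamiltonian as the lowest singular vector of a system of commutator constraints. Our estimator has the same form. Eliminating an unknown link by a linear restriction also recalls Powell, Stock and Stoker (1989).

What we add is a lower bound on the commutator of two distance matrices, inequality (4), which holds over all weight functions with a constant free of the sample size. We also supply instruments that turn this bound into the optimal nonparametric rate. To our knowledge, joint identification and estimation of $(F,g)$ from one large map has not been obtained before.

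Section 2 sets out the model and Section 3 treats identification. Section 4 constructs the estimators and Section 5 gives their large-sample properties. Section 6 concludes. Regularity conditions, lemmas and proofs are in the appendix.

*Notation.* For $n\times n$ matrices, $\langle A,B\rangle=\operatorname{tr}(A'B)/n$, $|A|=\langle A,A\rangle^{1/2}$ and $[A,B]=AB-BA$. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm sp}$ for the Frobenius and spectral norms, and $\|\cdot\|_{\rm rc}$ for the larger of the row and column sum norms. For a function $h$ of distance, $W(h)$ has zero diagonal and off-diagonal entries $h(d_{ij})$. We put $N=nT$. Positive constants $c,C$ depend only on the constants in the assumptions.

## 2. Model specification

The SDPD model of Gupta, Qu and Zhang (2026) is
$$B_1Y_t=(\gamma I_n+B_2)Y_{t-1}+X_t\boldsymbol\beta+\mathbf c_n+\alpha_tl_n+B_3^{-1}E_t, \tag{1}$$
where each $B_k$ is a known function of an unknown distance-based matrix. Suppose that one regressor has an observed idiosyncratic component $\xi_t$, whose entries are independent with mean zero and unit variance. A randomized treatment is an example, as is the regressor in the simulations of that paper. Let $\beta$ be its coefficient, with the sign of $\xi_t$ chosen so that $\beta>0$. Then
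$$Y_t=M\xi_t+Z_t,\qquad M=F(G),\qquad G=W(g),\qquad t=1,\dots,T, \tag{2}$$
where $M=\beta B_1^{-1}$ and $Z_t$ collects all other terms.

We take (2) as the model, with $g$ unknown and $F$ unknown and increasing. For identification and for estimating $(F,g)$, the term $Z_t$ is restricted only by bounded second moments and by the independence of $\xi_t$ from $Z_t$ and the past. It may contain fixed effects, lagged outcomes, spatially correlated errors and variances $\sigma_{it}^2$ of any form.

Since $(F,g)$ and $(F(\cdot/a),ag)$ give the same multiplier for $a>0$, the scale of $g$ must be normalized when $F$ is unrestricted. For comparing specifications we use the inverse of the Box and Cox (1964) transformation,
$$F=\beta F_\nu,\qquad F_\nu(x)=(1-\nu x)^{-1/\nu},\qquad F_0(x)=e^x,\qquad |\nu|\le1. \tag{3}$$
The values $\nu=1,0,-1$ give the SAR, the MESS and the spatial moving average.

## 3. Identification

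Given the map, $M=\mathrm E(Y_t\xi_t')$ is identified. The question is whether $M$ determines $F$ and $g$.

We describe the map as follows. A *frame* consists of $m$ sites with possibly random distances $d_{uv}$. Each site is occupied with probability $p$, independently of the other sites and of the distances. The units are the occupied sites. Functions of distance are defined on a set $\mathcal D$ and vanish outside it.

**Assumption 1 (Frame).** There are a measure $\rho$ on $\mathcal D$ and constants $c_0,C_0>0$ such that, for all measurable $\psi\ge0$ and $\Psi\ge0$,
$$c_0\int\psi\,d\rho\le\frac1m\mathrm E\sum_{u\ne v}\psi(d_{uv})\le C_0\int\psi\,d\rho,\qquad \frac1m\mathrm E\sum_k\sum_{u,v\ne k}\Psi(d_{uk},d_{vk})\ge c_0\iint\Psi\,d\rho\,d\rho .$$

We use two examples.

- **Ring.** The sites are equally spaced on a circle, with unit spacing and arc distance. Let $\rho$ count the sites at each distance from a given site. Then $c_0=C_0=1$.
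- **Scatter.** A cube in $\mathbb R^d$ is divided into unit cells. Each cell holds the same number of sites, at least three. Positions are independent, with densities on their cells bounded above and away from zero. Take $\mathcal D=(0,R]$, with $R$ at most a quarter of the side, and $\rho(dr)=r^{d-1}dr$. Pairs and triples of distinct sites have intensities bounded above and below. Restricting $k$ to the central subcube of half the side gives Assumption 1, with constants free of $m$ and $R$.

Write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2(\rho)$. Lemma C2 shows that
$$\frac1m\mathrm E\big\|[W(g),W(h)]\big\|_F^2\ \ge\ 2c_0p^3(1-p)\big(\|g\|_\rho^2\|h\|_\rho^2-\langle g,h\rangle_\rho^2\big). \tag{4}$$
Thus two distance matrices nearly commute only if their weight functions are nearly proportional.

**Theorem 1.** Let Assumption 1 hold with $p\ge p_0>0$. For $j=1,2$, let $\|g_j\|_\rho=1$ and let $G_j=W(g_j)$ satisfy $\|G_j\|_{\rm sp}\le b$ almost surely. Let all difference quotients of $F_j$ on $[-b,b]$ lie in $[\underline f,\bar f]\subset(0,\infty)$. Define
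$$\Delta^2=\frac1m\mathrm E\|F_1(G_1)-F_2(G_2)\|_F^2,\qquad \Delta_0^2=\|g_1-g_2\|_\rho^2+\frac1m\mathrm E\|F_1(G_1)-F_2(G_1)\|_F^2 .$$
Then
$$c(1-p)\,\Delta_0^2\le\Delta^2\le C\Delta_0^2,$$
where $c$ and $C$ depend only on $(c_0,C_0,p_0,b,\underline f,\bar f)$. In particular, if $p<1$ and the two structures have the same multiplier, then $g_1=g_2$ in $L^2(\rho)$ and $F_1=F_2$ on the spectrum of $G_1$ almost surely.

The theorem needs no smoothness of $g$, and its constants do not involve the range of interaction.

**Remark 1.** Theorem 1 applies to each of the three channels of (1). Suppose that the fixed effects and the remaining parts of the regressors are nonrandom, and let $M_1=\mathrm E(Y_t\xi_{t-1}')$. Then $\beta^{-1}(\gamma I_n+B_2)=M^{-1}M_1M^{-1}$ is identified. If $\operatorname{Var}(E_t)=\sigma^2I_n$, so is $\sigma^2\beta^{-2}B_3^{-2}$, which is the variance of $M^{-1}Y_t-M^{-1}M_1M^{-1}Y_{t-1}-\xi_t$. Whenever these matrices are functions of distance matrices as in Theorem 1, each channel's weight function and matrix function are identified.

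The factor $1-p$ cannot be improved.

**Theorem 2.** Let the frame be a ring with $m\ge5$.

(i) If $p=1$ and $\|W(g)\|_{\rm sp}<1$, then $(I_n-W(g))^{-1}=\beta e^{W(h)}$ for some $\beta>0$ and some $h$.

(ii) Let $p\in[1/2,1]$ and $g(r)=w\mathbf 1\{r=1\}$ with $0<w<1/2$. Fix $B\ge-\log(1-2w)$. Then
$$c\,m(1-p)\le\inf_{\beta,h}\ \mathrm E\big\|(I_n-W(g))^{-1}-\beta e^{W(h)}\big\|_F^2\le C\,m(1-p).$$
The infimum is over $|\log\beta|\le B$ and $\int|h|\,d\rho\le B$, and $c,C$ depend only on $(w,B)$.

If $Z_t$ is standard normal white noise, the Kullback–Leibler divergence between the two models in (ii) is $T/2$ times the displayed expectation. So when $Tm(1-p)\to0$, no test separates SAR from MESS, however many units are observed.

## 4. GMM estimation

From now on we condition on the map and take $d_{ij}$ to be Euclidean distance in $\mathbb R^d$. The function $g$ vanishes beyond a known distance $R$, where it may jump. The target is $\bar G=G/|G|$.

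Divide $[0,R]$ into $\ell$ equal intervals. Let $\mathcal P_\ell$ be the piecewise polynomials of a fixed degree $q$ on these intervals, and let $\mathcal V_\ell$ be the continuous ones.

### 4.1 Moment conditions

Let $\hat M=T^{-1}\sum_tY_t\xi_t'$. This matrix has rank at most $T$ and is not close to $M$ in a short panel. Its local linear functionals $\langle A,\hat M\rangle=N^{-1}\sum_tY_t'A\xi_t$ are nevertheless accurate.

For any matrix $S$ and symmetric $H$, we have $\langle[S,H],M\rangle=\langle[M,H],S\rangle$. This vanishes at $H=G$, whatever $F$ is. As instruments we take $S=[W_u,\Phi_l]$. Here $W_u=W(\mathbf 1_{[0,u]})$ is the distance-band matrix, and $\{\Phi_l\}$ is a basis of $W(\mathcal V_\ell)$ that is orthonormal for $\langle\cdot,\cdot\rangle$. The sample moments are
$$\hat m_{l,u}(h)=\frac1N\sum_{t=1}^TY_t'\big[[W_u,\Phi_l],W(h)\big]\xi_t . \tag{5}$$
They are linear in $h$ and have mean zero at $h=g$.

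### 4.2 The weight function

Let $\omega$ be the sum of the uniform distribution on $[0,R]$ and a unit mass at $R$. Put
$$\hat Q(h)=\int\sum_l\hat m_{l,u}(h)^2\,\omega(du),\qquad J(h)^2=h(R)^2+R\int_0^Rh'(u)^2du .$$
The estimator is
$$\hat g=\arg\min\Big\{\hat Q(h)+\frac\ell NJ(h)^2:\ h\in\mathcal V_\ell,\ |W(h)|=1\Big\},\qquad \hat G=W(\hat g), \tag{6}$$
with the sign chosen so that $\langle\hat G,\hat M\rangle\ge0$. Since $W_u$ is a step function of $u$, the integral is a finite sum. Problem (6) is therefore a generalized eigenvector problem of order $\ell$. It requires no starting value and no matrix function.

### 4.3 The matrix function

To estimate $F$, split the periods into the first $T_1=\lceil T/2\rceil$ and the last $T_2=T-T_1$. Let $\hat M_1$ and $\hat M_2$ be the corresponding versions of $\hat M$. Define
$$v_\nu(x)=\frac{\partial_\nu F_\nu(x)}{F_\nu'(x)}=\sum_{k\ge2}\frac{\nu^{k-2}x^k}{k(k-1)},\qquad b_\nu(x,y)=\frac{x-y}{F_\nu(x)-F_\nu(y)},\qquad b_\nu(x,x)=\frac1{F_\nu'(x)} .$$
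The constants $C_1$ and $\tau_1$ below are those of Assumption B4.

**Algorithm 1: Estimation Procedure**

**Step 1.** Compute $\hat G$ from (6), using the first $T_1$ periods.

**Step 2 (unrestricted $F$).** Sort the eigenvalues of $\hat G$ increasingly. Divide them into $K\le n$ consecutive groups whose sizes differ by at most one. Let $P_k$ project on the eigenvectors of group $k$. For index $i$ in group $k$, set $\hat F_i=\operatorname{tr}(P_k\hat M_2)/\operatorname{tr}P_k$.

**Step 3 (pilot in family (3)).** Let $(\tilde\beta,\tilde\nu,\tilde a)$ minimize
$$\sum_{k=0}^2\big\langle\hat G^k,\hat M_1-\beta F_\nu(a\hat G)\big\rangle^2$$
over $C_1^{-1}\le\beta\le C_1$, $|\nu|\le1$ and $C_1^{-1}\le a\le\tau_1/\|\hat G\|_{\rm rc}$. Put $\tilde G=\tilde a\hat G$ and $\tilde M=\tilde\beta F_{\tilde\nu}(\tilde G)$.

**Step 4 (instrument).** Let $A_0$ be the residual from the orthogonal projection of $v_{\tilde\nu}(\tilde G)$ on $\mathbb RI_n+W(\mathcal P_\ell)$. In an eigenbasis of $\tilde G$ with eigenvalues $x_i$, define $A$ by $A_{ij}=b_{\tilde\nu}(x_i,x_j)(A_0)_{ij}$. Put $\Gamma=\tilde\beta|A_0|^2$.

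**Step 5 (update).** For $t>T_1$, let $\hat Z_t=Y_t-\tilde M\xi_t$ and $\hat\sigma_t=\|A\hat Z_t\|/\sqrt n$. With sums over $t>T_1$, set
$$\hat\nu=\tilde\nu+\frac{\sum_t\xi_t'A\hat Z_t/\hat\sigma_t}{n\Gamma\sum_t1/\hat\sigma_t},\qquad \widehat{\rm se}=\frac{\sqrt{T_2}}{\sqrt n\,\Gamma\sum_t1/\hat\sigma_t}.$$

Steps 4 and 5 follow the standard scheme of an orthogonal moment with sample splitting; see Chernozhukov et al. (2018). The matrix $A_0$ is the part of a change in $\nu$ that no change in the weights can imitate.

## 5. Asymptotic properties

The regularity conditions are listed in Appendix B. The central one is Assumption B3, a nonrandom condition on the observed map. It holds on scatter maps.

**Proposition 1.** Consider the scatter frame with $R$ and $p\in(0,1)$ fixed, and let $\ell^{d+1}/m\to0$. If $\|g\|_\infty\le C$ and $\|g\|_\rho\ge c$, then Assumption B3 and the bound $|G|\ge c'$ hold, for some $c'>0$, with probability tending to one, uniformly in $g$.

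The results below hold along any sequence of models that satisfies the assumptions with fixed constants. The number of periods may be fixed or may grow.

### 5.1 The infinite-dimensional parameters

Let $s\ge1$ be the Hölder smoothness of $g$, and put $\delta_N=\sqrt{\ell/N}+\ell^{-s}$.

**Theorem 3.** Let $\ell\to\infty$ and $\ell/N\to0$.

(i) Under Assumptions B1, B2 and B3(i)–(ii), for any $T\ge1$,
$$|\hat G-\bar G|=O_p(\delta_N).$$
For $\ell\asymp N^{1/(2s+1)}$ this is $O_p(N^{-s/(2s+1)})$.

(ii) Suppose in addition that $F$ is Lipschitz and $T\ge2$. If $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $G$, then
$$\frac1n\sum_{i=1}^n|\hat F_i-F(\lambda_i)|=O_p\big(K^{-1}+\sqrt{K/N}+\delta_N\big).$$

(iii) Let the map satisfy B3(i) with $\ell\asymp N^{1/(2s+1)}$. Let $F$ be a *known* Lipschitz function on $[-1/2,1/2]$, and let $Z_t$ be standard normal white noise independent of the shocks. Let $\mathcal G$ be the class of $g$ with $\|G\|_{\rm rc}\le1/2$ that satisfy B2(i), with a sufficiently small lower bound on $|G|$. Then, for large $N$,
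$$\inf_{\check G}\sup_{g\in\mathcal G}\mathrm P\big(|\check G-\bar G|\ge cN^{-s/(2s+1)}\big)\ge\tfrac12,$$
where the infimum is over all estimators.

The proof of (iii) bounds an average error over functions that do not depend on the map. Together with Proposition 1, it shows that $N^{-s/(2s+1)}$ is the minimax rate on scatter maps when $\ell^{d+1}/n\to0$. For fixed $T$, that condition reads $s>d/2$. Ignorance of the matrix function thus costs nothing in the rate. Part (i) does not even require $F$ to be continuous.

**Remark 2.** Part (i) uses the data only through Lemma C3, whose proof covers two other cases.

- If $\xi_t=\Lambda\eta_t$, where $\eta_t$ satisfies B1 and $\Lambda$ is known with $\|\Lambda\|_{\rm sp}+\|\Lambda^{-1}\|_{\rm sp}\le C$, use $\hat M=T^{-1}\sum_tY_t\xi_t'(\Lambda\Lambda')^{-1}$.
- If there is no regressor and $Y_t=F(G)E_t$, where $F\ge c$ and the errors are i.i.d. with mean zero, unit variance and finite fourth moment, use $\hat M=T^{-1}\sum_tY_tY_t'$. The matrix function is then $F^2$.

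### 5.2 The finite-dimensional parameter

**Theorem 4.** Let Assumptions B1–B4 hold with $T\ge2$. If $N\ell^{-2s}\to0$ and $(\ell^{d+1}+T)/n\to0$, then
$$\frac{\hat\nu-\nu}{\widehat{\rm se}}\xrightarrow{d}N(0,1),\qquad \widehat{\rm se}=O_p(N^{-1/2}).$$

For fixed $T$ the rate conditions can be met when $s>(d+1)/2$, which is $s>3/2$ on a planar map.

The statistic $(\hat\nu-1)/\widehat{\rm se}$ tests the SAR, and $\hat\nu/\widehat{\rm se}$ tests the MESS. Both tests have correct asymptotic level, and they can reject both models. The test of $\nu=\nu_0$ has power tending to one whenever $\sqrt N|\nu-\nu_0|\to\infty$. This rate is optimal even for known $g$, since with standard normal $Z_t$ the Kullback–Leibler divergence is $O(N(\nu-\nu_0)^2)$. If one of the two models is true, selecting the SAR when $\hat\nu>1/2$ is consistent.

## 6. Conclusion

On an irregular map, neither the weight function nor the matrix function has to be specified. The two are jointly identified, the weights can be estimated at the rate available for a known matrix function, and SAR can be tested against MESS at the parametric rate. On a complete ring the two specifications cannot be distinguished at all.

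The results have limits. The weights are symmetric and not row-normalized. The estimation theory concerns the outcome channel and assumes a known bound on the range. Apart from Remark 2, it requires an observed idiosyncratic shock, which is more than Gupta, Qu and Zhang (2026) ask of their regressors. We do not claim that $\hat\nu$ is semiparametrically efficient or that the rate for $F$ is optimal, and we have not studied finite-sample performance.

## Appendix A. Notations and Definitions

A function is *$s$-smooth* on $[0,R]$ if it and its first $\lceil s\rceil-1$ derivatives are bounded by $C$, and the last of these is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C$. In Sections 4 and 5, $\rho(dr)=r^{d-1}dr$ on $(0,R]$. We abbreviate "with probability tending to one" as w.p.a.1.

We use $|A|\le\|A\|_{\rm sp}\le\|A\|_{\rm rc}$ and $|ABC|\le\|A\|_{\rm sp}|B|\|C\|_{\rm sp}$ without comment, together with four elementary facts.

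**(A1)** Let $h$ be Lipschitz on $[0,R]$. Put $\gamma_h(u)=-Rh'(u)$ for $u<R$ and $\gamma_h(R)=h(R)$. Since $h(r)=h(R)-\int_r^Rh'$,
$$W(h)=\int\gamma_h(u)W_u\,\omega(du),\qquad\int\gamma_h^2\,d\omega=J(h)^2 .$$

**(A2)** Let $g$ be $s$-smooth with $1\le s\le q$. Its piecewise Lagrange interpolant at equispaced nodes, including the interval endpoints, is a function $g_\ell\in\mathcal V_\ell$ with $\|g-g_\ell\|_\infty\le C\ell^{-s}$ and $J(g_\ell)\le C$. We write $G_\ell=W(g_\ell)$.

**(A3)** For $h\in\mathcal P_\ell$ and each interval $I$ of the partition,
$$\sup_Ih^2\le C\rho(I)^{-1}\int_Ih^2d\rho .$$
Indeed, on the right half of $I$ the weight $r^{d-1}$ is within a factor $2^{d-1}$ of its maximum, and all norms on polynomials of degree $q$ are equivalent. Since $\rho(I)\ge c\ell^{-d}$, it follows that $\|h\|_\infty\le C\ell^{d/2}\|h\|_\rho$.

**(A4)** If $\xi$ has independent centred entries with bounded fourth moments, then $\operatorname{Var}(\xi'B\xi)\le C\|B\|_F^2$.

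## Appendix B. Regularity Assumptions

**Assumption B1 (Shocks).** The pairs $(\xi_t,Z_t)$ are adapted to a filtration $\mathcal F_t$. The vector $\xi_t$ is independent of $\mathcal F_{t-1}\vee\sigma(Z_t)$. Its entries are independent with mean zero, variance one and $\mathrm E\xi_{it}^4\le C$. Also $\mathrm EZ_{it}^2\le C$.

**Assumption B2 (Structure).**

(i) $g$ vanishes beyond $R$ and is $s$-smooth on $[0,R]$, with $1\le s\le q$. Also $|G|\ge c$.

(ii) On a closed interval containing the spectrum of $G$, $F$ is bounded by $C$ and its difference quotients are at least $\underline f>0$.

**Assumption B3 (Map).** For some $\kappa>0$:

(i) Each unit has at most $C$ others within distance $R$. For $h\in\mathcal P_\ell$, $c\|h\|_\rho\le|W(h)|\le C\|h\|_\rho$.

(ii) $|[G,H]|\ge\kappa|H|$ for all $H\in W(\mathcal P_\ell)$ with $\langle H,G\rangle=0$.

(iii) $|G^2-aI_n-bG|\ge\kappa$ for all real $a,b$.

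Condition (ii) is the irregularity of the map. Condition (iii) is a quantitative form of the linear independence of $I_n,G,G^2$ used by Bramoullé, Djebbari and Fortin (2009).

**Assumption B4 (Inference on $\nu$).**

(i) $F$ belongs to the family (3), with $C_1^{-1}\le\beta\le C_1$, $|G|\ge C_1^{-1}$ and $\|G\|_{\rm rc}\le\tau_0<\tau_1<1$. The constants $C_1$ and $\tau_1$ are known.

(ii) $\mathrm EZ_{it}^4\le C$ and $Z_t=\zeta_t+\Psi E_t$. Here $\zeta_t$ is $\mathcal F_{t-1}$-measurable, and $\Psi$ is nonrandom with $\|\Psi\|_{\rm sp}+\|\Psi^{-1}\|_{\rm sp}\le C$. The vector $E_t$ is independent of $\mathcal F_{t-1}$. Its entries are independent and centred, with variances at least $c$ and fourth moments at most $C$.

In model (1), $\Psi=B_1^{-1}B_3^{-1}$. The moment bounds on $Z_{it}$ follow there from Minkowski's inequality under the usual stability and bounded row sum conditions, provided the initial values have bounded fourth moments.

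## Appendix C. Lemmas and Theorems

### C.1 Key lemmas

**Lemma C1.** Let $G$, $G^*$ and $H$ be symmetric.

(i) If $F$ is $\bar f$-Lipschitz on a set containing both spectra, then $|F(G)-F(G^*)|\le\bar f|G-G^*|$.

(ii) If the difference quotients of $F$ on the spectrum of $G$ are at least $\underline f$, then
$$\langle[F(G),H],[G,H]\rangle\ge\underline f\,|[G,H]|^2,\qquad\text{and hence}\qquad |[F(G),H]|\ge\underline f\,|[G,H]| .$$
If also $\operatorname{tr}G=0$, then $\langle G,F(G)\rangle\ge\underline f|G|^2$.

*Proof.* Let $(\lambda_i,e_i)$ and $(\lambda_j^*,e_j^*)$ be orthonormal eigenpairs of $G$ and $G^*$. Then $e_i'\{F(G)-F(G^*)\}e_j^*=\{F(\lambda_i)-F(\lambda_j^*)\}e_i'e_j^*$. Comparing with the case $F(x)=x$ gives (i).

In the basis $(e_i)$, $[F(G),H]_{ij}=\{F(\lambda_i)-F(\lambda_j)\}H_{ij}$, which gives the first claim of (ii). The second follows by Cauchy–Schwarz. If $\operatorname{tr}G=0$, then $\langle G,F(G)\rangle=(2n^2)^{-1}\sum_{i,j}(\lambda_i-\lambda_j)\{F(\lambda_i)-F(\lambda_j)\}$, which gives the last. ∎

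**Lemma C2.** Under Assumption 1, for $g,h\in L^2(\rho)$ and $G=W(g)$:

(i) $c_0p^2\|h\|_\rho^2\le m^{-1}\mathrm E\|W(h)\|_F^2\le C_0p^2\|h\|_\rho^2$.

(ii) Inequality (4) holds.

(iii) $m^{-1}\mathrm E\|G^2-aI_n-bG\|_F^2\ge c_0p^3(1-p)\|g\|_\rho^4$ for all constants $a,b$.

*Proof.* Part (i) is immediate. For (ii), let $\chi_k$ indicate that site $k$ is occupied, and put $\psi(r,r')=g(r)h(r')-h(r)g(r')$. Condition on the frame and on the event that $u$ and $v$ are occupied. This event has probability at least $p^2$, also when $u=v$. On it,
$$[G,W(h)]_{uv}=\sum_{k\ne u,v}\chi_k\,\psi(d_{uk},d_{vk}).$$
The second moment of this sum is at least its variance, which is $p(1-p)\sum_{k\ne u,v}\psi(d_{uk},d_{vk})^2$. Summing over $u,v$ and using Assumption 1,
$$m^{-1}\mathrm E\|[G,W(h)]\|_F^2\ge c_0p^3(1-p)\iint\psi^2\,d\rho\,d\rho .$$
By Lagrange's identity the double integral equals $2(\|g\|_\rho^2\|h\|_\rho^2-\langle g,h\rangle_\rho^2)$.

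Part (iii) is the same argument with $\psi(r,r')=g(r)g(r')$, since the terms in $a$ and $b$ are constant under the conditioning. ∎

Define $Q$ as $\hat Q$ with $M$ in place of $\hat M$:
$$Q(h)=\int\sum_l\langle[M,W(h)],[W_u,\Phi_l]\rangle^2\,\omega(du).$$

**Lemma C3.** Under B1, B2 and B3(i), there are random variables $\mathcal E=O_p(\sqrt{\ell/N})$ and $\mathcal E_0=O_p(N^{-1/2})$ such that, for all $h\in\mathcal V_\ell$ and $k=0,1,2$,
$$|\hat Q(h)^{1/2}-Q(h)^{1/2}|\le J(h)\mathcal E,\qquad|\langle W(h)^k,\hat M-M\rangle|\le J(h)^k\mathcal E_0 .$$

*Proof.* Let $B$ be nonrandom, with a bounded number of nonzero entries in each row and column. Then
$$N\langle B,\hat M-M\rangle=\sum_t\big\{\xi_t'B'Z_t+\xi_t'B'M\xi_t-\operatorname{tr}(B'M)\big\}$$
is a sum of martingale differences. Cauchy–Schwarz within each row gives $\mathrm E(\xi_t'B'Z_t)^2=\mathrm E\|B'Z_t\|^2\le C\|B\|_F^2$. With (A4) and $\|M\|_{\rm sp}\le C$,
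$$\mathrm E\langle B,\hat M-M\rangle^2\le C|B|^2/N. \tag{7}$$
By B3(i), the matrices $[[W_u,\Phi_l],W_v]$ have a bounded number of nonzero entries in each row and column, and their norms $|\cdot|$ are bounded. Hence
$$\mathcal E^2=\iint\sum_l\big\langle[[W_u,\Phi_l],W_v],\hat M-M\big\rangle^2\,\omega(du)\,\omega(dv)$$
has mean at most $C\ell/N$. The first claim follows from the triangle inequality, (A1) and Cauchy–Schwarz. The second follows in the same way from (7) with $B=I_n$, $W_u$ and $W_uW_v$. ∎

**Lemma C4.** Let B2 and B3(i)–(ii) hold and let $\ell$ be large. For $H=W(h)$, put $\operatorname{dist}(H)=\inf_a|H-aG|$.

(i) If $h\in\mathcal P_\ell$, then $\operatorname{dist}(H)\le C\big(|[G,H]|+\ell^{-s}|H|\big)$.

(ii) If $h\in\mathcal V_\ell$, then $Q(h)^{1/2}\le C\operatorname{dist}(H)$ and $\operatorname{dist}(H)\le C\big(Q(h)^{1/2}+\ell^{-s}|H|\big)$.

*Proof.* By (A2) and B3(i), $\|G_\ell-G\|_{\rm rc}\le C\ell^{-s}$. Put $a=\langle H,G\rangle/\langle G_\ell,G\rangle$ and $H_0=H-aG_\ell$. Then $|a|\le C|H|$, the matrix $H_0$ lies in the same sieve space as $H$, and $\langle H_0,G\rangle=0$. Also
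$$\operatorname{dist}(H)\le|H_0|+C\ell^{-s}|H|.$$

(i) By B3(ii), $\kappa|H_0|\le|[G,H_0]|\le|[G,H]|+C\ell^{-s}|H|$.

(ii) We have $\langle[M,H],[W_u,\Phi_l]\rangle=\langle[W_u,[M,H]],\Phi_l\rangle$. Bessel's inequality and $[M,G]=0$ give the first bound.

For the second, expand $G$ by (A1) and $H_0$ in the basis $\{\Phi_l\}$. Cauchy–Schwarz gives
$$|\langle[M,H],[G,H_0]\rangle|\le J(g)\,Q(h)^{1/2}|H_0| .$$
Since $[M,H_0]=[M,H]-a[M,G_\ell-G]$, B3(ii) and Lemma C1(ii) yield
$$\underline f\kappa^2|H_0|^2\le\langle[M,H_0],[G,H_0]\rangle\le C\big(Q(h)^{1/2}+\ell^{-s}|H|\big)|H_0| .\qquad∎$$

**Lemma C5.** For $\theta=(\beta,\nu,a)$, let $f_\theta(x)=\beta F_\nu(ax)$. Let $\mu$ be a probability measure on $[-b,b]$, with $b\ge1$, for which the Gram determinant of $1,x,x^2$ is at least $c$. Let $\theta$ and $\theta^*$ both satisfy $C_1^{-1}\le\beta\le C_1$, $|\nu|\le1$ and $C_1^{-1}\le a\le\tau_1/b$. Then
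$$\|\theta-\theta^*\|\le C\max_{0\le k\le2}\Big|\int x^k(f_\theta-f_{\theta^*})\,d\mu\Big| .$$

*Proof.* Suppose not, and take a sequence along which the maximum divided by $\|\theta-\theta^*\|$ tends to zero. All quantities range over compact sets. We may therefore assume that $b$, $\theta$, $\theta^*$ and the unit vector $e=(\theta-\theta^*)/\|\theta-\theta^*\|$ converge, and that $\mu$ converges weakly. We use the same letters for the limits.

The functions $(f_\theta-f_{\theta^*})/\|\theta-\theta^*\|$ converge uniformly near $[-b,b]$ to a function $f$ with $\int x^kf\,d\mu=0$ for $k=0,1,2$.

If $\theta\ne\theta^*$ in the limit, $f$ has the sign of $\log f_\theta-\log f_{\theta^*}$. If $\theta=\theta^*$, it has the sign of $e'\nabla_\theta\log f_\theta$. The $x$-derivatives of these two functions are
$$\frac{a-a^*+aa^*(\nu-\nu^*)x}{(1-\nu ax)(1-\nu^*a^*x)}\qquad\text{and}\qquad\frac{e_a+e_\nu a^2x}{(1-\nu ax)^2}.$$
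In either case the derivative has at most one zero, or it vanishes identically and the function is a nonzero constant. By Rolle's theorem, $f$ has at most two zeros in $[-b,b]$.

Choose a polynomial $P$ of degree at most two whose roots are the sign changes of $f$, with $Pf\ge0$. The limit $\mu$ has a positive Gram determinant, so it has at least three support points. Hence $\int Pf\,d\mu>0$, a contradiction. ∎

### C.2 Proof of Theorems

*Proof of Theorem 1.* Let $D=F_1(G_1)-F_2(G_2)$. Since $G_1$ commutes with $F_1(G_1)$, Lemma C1(ii) gives
$$\underline f\,\|[G_2,G_1]\|_F\le\|[F_2(G_2),G_1]\|_F=\|[D,G_1]\|_F\le2b\|D\|_F .$$
We may assume $p<1$ when proving the lower bound. Let $\Delta_1=\Delta/\sqrt{1-p}$. By (4), $1-\langle g_1,g_2\rangle_\rho^2\le C\Delta_1^2$.

If $\langle g_1,g_2\rangle_\rho\ge0$, this gives $\|g_1-g_2\|_\rho\le C\Delta_1$. Otherwise it gives $\|g_1+g_2\|_\rho\le C\Delta_1$. In that case, because both matrices have trace zero,
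$$\operatorname{tr}(G_1D)=\operatorname{tr}\{G_1F_1(G_1)\}+\operatorname{tr}\{G_2F_2(G_2)\}-\operatorname{tr}\big\{(G_1+G_2)\big(F_2(G_2)-F_2(0)I_n\big)\big\}.$$
By Lemma C1,
$$\underline f\|G_1\|_F^2\le\|G_1\|_F\|D\|_F+\bar f\,\|G_1+G_2\|_F\|G_2\|_F .$$
Take expectations and apply Cauchy–Schwarz and Lemma C2(i). This gives $c\le\Delta+\|g_1+g_2\|_\rho\le C\Delta_1$. So $\|g_1-g_2\|_\rho\le2\le C\Delta_1$ in this case too.

Finally, by Lemma C1(i), $\|D\|_F$ and $\|F_1(G_1)-F_2(G_1)\|_F$ differ by at most $\bar f\|G_1-G_2\|_F$. Together with Lemma C2(i), this gives both inequalities. ∎

*Proof of Theorem 2.* A superscript $\circ$ marks matrices on the complete ring.

(i) The matrix $-\log(I_m-G^\circ)=\sum_{k\ge1}(G^\circ)^k/k$ is symmetric and circulant. It therefore equals $(\log\beta)I_m+H^\circ$, where $H^\circ$ is the matrix of some function $h$ of distance. Exponentiating gives the claim.

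(ii) *Upper bound.* The series in (i) now has nonnegative entries and row sums $-\log(1-2w)\le B$. So the pair $(\beta,h)$ from (i) is admissible. Let $P$ be the diagonal matrix of occupancy indicators. Then $(I_n-W(g))^{-1}-\beta e^{W(h)}$ is a principal submatrix of $(I_m-PG^\circ P)^{-1}-\beta e^{PH^\circ P}$. By (i) and Lemma C1(i), the Frobenius norm of the latter is at most
$$C\big(\|G^\circ-PG^\circ P\|_F+\|H^\circ-PH^\circ P\|_F\big)\le C\|I_m-P\|_F .$$
Since $\mathrm E\|I_m-P\|_F^2=m(1-p)$, the upper bound follows.

*Lower bound.* Assume $p<1$. Let $(\beta,h)$ be admissible, and put $G=W(g)$, $H=W(h)$ and $D=(I_n-G)^{-1}-\beta e^H$. The spectra of both terms of $D$ are bounded away from zero. Lemma C1(i), applied to the logarithm, shows that
$$D_0=-\log(I_n-G)-(\log\beta)I_n-H$$
satisfies $\|D_0\|_F\le C\|D\|_F$. Since $[G,H]=-[G,D_0]$, inequality (4) provides a constant $a$ with $m(1-p)\|h-ag\|_\rho^2\le C\,\mathrm E\|D\|_F^2$. By Lemma C2(i),
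$$\mathrm E\big\|-\log(I_n-G)-(\log\beta)I_n-aG\big\|_F^2\le C\,\mathrm E\|D\|_F^2/(1-p).$$
If sites $u,u+1,u+2$ are occupied, the $(u,u+2)$ entry of the matrix on the left is at least $w^2/2$. The left side is therefore at least $mp^3w^4/4$. ∎

*Proof of Proposition 1.* The number of sites within distance $R$ of a site is bounded by construction, and $n/m\to p$ in probability.

Let $\phi_1,\phi_2,\dots$ be an $L^2(\rho)$-orthonormal basis of $\mathcal P_\ell$. Put $\phi_0=g$ and $z=\sum_{a\ge0}\phi_a^2$. Then $\int z\,d\rho\le C\ell$, and $z\le C\ell^d$ by (A3). Consider the matrices
$$\Omega^{(1)}_{ab}=m^{-1}\operatorname{tr}\{W(\phi_a)W(\phi_b)\},\qquad\Omega^{(2)}_{ab}=m^{-1}\operatorname{tr}\{[G,W(\phi_a)]'[G,W(\phi_b)]\}.$$
They are functions of $m$ independent variables, namely the position and occupancy of each site.

Each entry is a sum over closed paths with at most four steps, each step of length at most $R$. A path contributes terms $m^{-1}\phi_a(d_e)\phi_b(d_{e'})$, for two of its edges $e,e'$, multiplied by bounded factors that do not depend on $a,b$. Resampling site $u$ affects only the boundedly many paths through $u$. So the squared Frobenius norm of the change in $\Omega^{(j)}$ is at most
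$$Cm^{-2}\ell^d\sum_ez(d_e),$$
where $e$ runs over the edges of those paths before and after resampling. In the sum over $u$, each edge is counted a bounded number of times.

The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) bounds a variance by half the sum of the expected squared changes under such resampling. With Assumption 1 it gives
$$\mathrm E\|\Omega^{(j)}-\mathrm E\Omega^{(j)}\|_F^2\le C\ell^{d+1}/m\to0 .$$

Let $\langle h,h^*\rangle_*=m^{-1}\mathrm E\operatorname{tr}\{W(h)W(h^*)\}$. By Lemma C2(i), its norm is equivalent to $\|\cdot\|_\rho$. The case $j=1$ therefore gives B3(i) and $|G|\ge c'$ w.p.a.1.

The same case shows that, uniformly over $h\in\mathcal P_\ell$ with $\langle W(h),G\rangle=0$, we have $\langle h,g\rangle_*=o_p(1)\|h\|_\rho$. For such $h$, w.p.a.1, $\inf_a\|h-ag\|_\rho\ge c\|h\|_\rho$. The case $j=2$ and (4) then give B3(ii).

Finally, the same resampling bound shows that the Gram matrix of $I_n,G,G^2$ under $m^{-1}\operatorname{tr}$ is within $o_p(1)$ of its bounded mean. The leading $2\times2$ block of the mean is $\operatorname{diag}(p,\|g\|_*^2)$. Its Schur complement is bounded below by Lemma C2(iii). Continuity of the Schur complement gives B3(iii). ∎

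*Proof of Theorem 3.* (i) The function $h_0=g_\ell/|G_\ell|$ is feasible in (6), and $J(h_0)\le C$. By Lemmas C3 and C4(ii), $\hat Q(h_0)^{1/2}=O_p(\delta_N)$. Hence
$$\hat Q(\hat g)^{1/2}=O_p(\delta_N),\qquad J(\hat g)=O_p\big(\delta_N\sqrt{N/\ell}\big). \tag{8}$$
Lemma C3 now gives $Q(\hat g)^{1/2}=O_p(\delta_N)$, and Lemma C4(ii) gives $\operatorname{dist}(\hat G)=O_p(\delta_N)$. Since $|\hat G|=|\bar G|=1$, it follows that $\min_\pm|\hat G\mp\bar G|=O_p(\delta_N)$.

By Lemma C3 and (8), $\langle\hat G,\hat M-M\rangle=o_p(1)$. By Lemma C1(ii), $\langle\bar G,M\rangle\ge\underline f|G|\ge c$. So the sign rule selects the correct sign w.p.a.1.

(ii) Extend $F$ by constants outside its interval, and put $M^*=F(|G|\hat G)$. By (i) and Lemma C1(i), $|M^*-M|=O_p(\delta_N)$. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M^*$, let $n_k=\operatorname{tr}P_k$, and let $\bar\mu_k=\operatorname{tr}(P_kM^*)/n_k$. For $i$ in group $k$,
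$$\hat F_i-F(\lambda_i)=\frac{\operatorname{tr}P_k(\hat M_2-M)}{n_k}+\frac{\operatorname{tr}P_k(M-M^*)}{n_k}+(\bar\mu_k-\mu_i)+\{\mu_i-F(\lambda_i)\}.$$
We bound the average absolute value of each term.

For the second term, the average is $\langle\sum_k\pm P_k,M-M^*\rangle\le|M-M^*|$. For the third, it is at most $C/K$, because the $\mu_i$ are ordered and bounded and $n_k\le2n/K$. For the fourth, it is at most $|M-M^*|$. This is the Hoffman–Wielandt inequality: the Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance.

For the first term, note that the $P_k$ are $\mathcal F_{T_1}$-measurable orthogonal projections that sum to $I_n$. The martingale argument of Lemma C3 gives
$$\sum_k\mathrm E\{\operatorname{tr}P_k(\hat M_2-M)\}^2\le CT_2^{-2}\sum_{t>T_1}\big(\mathrm E\|Z_t\|^2+\|M\|_F^2\big)\le Cn/T .$$
By Cauchy–Schwarz, the average is $O_p(\sqrt{K/N})$.

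(iii) Let $\psi_1,\dots,\psi_L$, with $L\asymp\ell$, be B-splines of degree $q$ on the partition, with maximum one and disjoint supports in $[R/2,R]$. For $\sigma\in\{-1,1\}^L$ and a small $\eta>0$, put
$$g_\sigma(r)=\eta(R/2-r)_+^q+\eta\ell^{-s}\sum_l\sigma_l\psi_l(r).$$
The summands have disjoint supports, so $|G_\sigma|$ does not depend on $\sigma$. By B3(i) it is of order $\eta$. For small $\eta$, all $g_\sigma$ belong to $\mathcal G$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{L/8}$ sign vectors that differ pairwise in at least $L/8$ places. For two of these, B3(i) gives
$$|\bar G_\sigma-\bar G_{\sigma'}|\ge c\ell^{-s},\qquad|G_\sigma-G_{\sigma'}|\le C\eta\ell^{-s}.$$
By Lemma C1(i), the Kullback–Leibler divergence between the two models is
$$\frac N2|F(G_\sigma)-F(G_{\sigma'})|^2\le C\eta^2N\ell^{-2s}\le C\eta^2L .$$
By Fano's inequality, any rule for identifying $\sigma$ has average error probability at least $1-(C\eta^2L+\log2)/\log2^{L/8}$. This exceeds $1/2$ for small $\eta$ and large $N$. An estimator within half the separation of the truth would identify $\sigma$, so the claim follows. ∎

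*Proof of Theorem 4.* The rate conditions give $\delta_N\asymp\sqrt{\ell/N}$, and
$$\ell^{d/2}\delta_N\to0,\qquad\sqrt N\big(\delta_N^2+\ell^{-s}\big)\to0,\qquad T\delta_N^2\to0 .$$

*Step 1: the pilot.* By Theorem 3(i), B3(i), (A2) and (A3), $\|\hat G-\bar G\|_{\rm rc}=O_p(\ell^{d/2}\delta_N)=o_p(1)$. So $\theta_0=(\beta,\nu,|G|)$ is feasible in Step 3 of the algorithm w.p.a.1. By B3(iii) and $|G|\ge c$, the Gram determinant of $I_n,\hat G,\hat G^2$ is bounded below w.p.a.1.

By (8), $J(\hat g)=O_p(1)$. Lemmas C3 and C1(i) then show that the pilot objective is $O_p(\delta_N^2)$ at $\theta_0$, and hence also at its minimizer. Apply Lemma C5 with the spectral distribution of $\hat G$ and $b=\|\hat G\|_{\rm rc}$. We obtain
$$|\tilde\beta-\beta|+|\tilde\nu-\nu|+|\tilde G-G|+|\tilde M-M|=O_p(\delta_N). \tag{9}$$
Also $\|\tilde G\|_{\rm rc}\le\tau_1$ by construction.

*Step 2: the instrument does not vanish.* Write $v=v_{\tilde\nu}$ and $A_0=v(\tilde G)-\alpha I_n-H$, where $H=W(h)$ and $h\in\mathcal P_\ell$. Then $|\alpha|+|H|\le C$. The matrix $A_1=v(G)-\alpha I_n-H$ satisfies $|A_1|\le|A_0|+o_p(1)$ and $[G,H]=-[G,A_1]$. By Lemma C4(i),
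$$\inf_{a,b}|v(G)-aI_n-bG|\le C|A_0|+o_p(1). \tag{10}$$

Let $\mu$ be the spectral distribution of $G$. By the Cauchy–Binet formula, the Gram determinant of $1,x,v$ in $L^2(\mu)$ is
$$\frac16\iiint v[x_1,x_2,x_3]^2\prod_{i<j}(x_i-x_j)^2\,d\mu\,d\mu\,d\mu,$$
where $v[\cdot,\cdot,\cdot]$ is the second divided difference. Since $v''(x)=1/(1-\tilde\nu x)\ge1/2$, the divided difference is at least $1/4$. For the function $x^2$ it equals one.

The squared distance of a function from the span of $1,x$ is this determinant divided by the Gram determinant of $1,x$. By B3(iii), the left side of (10) is therefore at least $\kappa/4$. So $|A_0|\ge c$ and $\Gamma\ge c$ w.p.a.1. Since $b_{\tilde\nu}\ge c$ on $[-\tau_1,\tau_1]^2$, also $|A|\ge c$.

*Step 3: the instrument has bounded row sums.* The power series of $v$ gives $\|v(\tilde G)\|_{\rm rc}\le C$. The projection on $W(\mathcal P_\ell)$ acts separately on each interval $I$ of the partition. As the entries of $v(\tilde G)$ are bounded, $|W(h\mathbf 1_I)|\le C|W(\mathbf 1_I)|$. By B3(i), $\int_Ih^2d\rho\le C\rho(I)$, and then (A3) gives $\|h\|_\infty\le C$. Thus $\|A_0\|_{\rm rc}\le C$.

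For $|\nu|\le1$, the function $\log F_\nu(x)=-\nu^{-1}\log(1-\nu x)$, read as $x$ when $\nu=0$, is injective on the complex unit disc. Its imaginary part is less than $\pi/2$ in absolute value, since $|\arg(1-\nu x)|\le\arcsin|\nu x|\le\pi|\nu x|/2$. So $F_\nu$ is injective on the disc. Therefore $b_\nu(x,y)$ is holomorphic on the unit bidisc, and it is jointly continuous in $(\nu,x,y)$.

By Cauchy's estimates, $b_\nu(x,y)=\sum c_{jk}(\nu)x^jy^k$ with $\sum|c_{jk}(\nu)|\tau_1^{j+k}\le C$ uniformly in $\nu$. Since $A=\sum c_{jk}(\tilde\nu)\tilde G^jA_0\tilde G^k$, we get $\|A\|_{\rm rc}\le C$. Note also that $A$ is symmetric.

*Step 4: orthogonality.* In the eigenbasis of $\tilde G$, the derivative $\mathsf D$ of the matrix map $F_{\tilde\nu}$ at $\tilde G$ multiplies entry $(i,j)$ by $1/b_{\tilde\nu}(x_i,x_j)$. This is the Daleckii–Krein formula (Bhatia, 1997, Section V.3). Put $U=G-\tilde G$. Since $F_\nu/F_\nu'=1-\nu x$ and $A_0$ is orthogonal to $I_n$, $\tilde G$ and $G_\ell$,
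$$\begin{aligned}
\langle A,F_{\tilde\nu}(\tilde G)\rangle&=\langle A_0,I_n-\tilde\nu\tilde G\rangle=0,\\
\langle A,\partial_\nu F_{\tilde\nu}(\tilde G)\rangle&=\langle A_0,v(\tilde G)\rangle=|A_0|^2,\\
\langle A,\mathsf DU\rangle&=\langle A_0,U\rangle=\langle A_0,G-G_\ell\rangle=O(\ell^{-s}).
\end{aligned}$$

Expand $\langle A,\beta F_\nu(G)\rangle$ to second order along the segment from $(\tilde\beta,\tilde\nu,\tilde G)$ to $(\beta,\nu,G)$. The matrices on this segment have spectral norm at most $\tau_1$. Fix $\tau_2\in(\tau_1,1)$. By Cauchy's estimates, the $k$th Taylor coefficients of $F_\nu$ and of its first two $\nu$-derivatives are at most $C\tau_2^{-k}$. Moreover,
$$|\langle A,S_1US_2US_3\rangle|\le\|A\|_{\rm sp}|U|^2\prod_j\|S_j\|_{\rm sp}.$$
Terms with fewer factors $U$ are bounded in the same way. Summing the series and using (9), the remainder is $O_p(\delta_N^2)$. Hence
$$\langle A,M-\tilde M\rangle=\Gamma(\nu-\tilde\nu)+o_p(N^{-1/2}). \tag{11}$$

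*Step 5: the limit law.* The matrices $A$ and $\tilde M$ are $\mathcal F_{T_1}$-measurable. Changing $A$ on an $\mathcal F_{T_1}$-measurable event of vanishing probability, we may assume that $\|A\|_{\rm rc}\le C$ and $|A|\ge c$ always. All sums below are over $t>T_1$.

Let $\sigma_t=\|AZ_t\|/\sqrt n$. By B4(ii) and (A4), given $\mathcal F_{t-1}$, the variable $\|AZ_t\|^2$ has mean at least $\|A\zeta_t\|^2+cn$ and variance at most $C(\|A\zeta_t\|^2+n)$. Chebyshev's inequality gives $\mathrm P(\sigma_t<c_*)\le C/n$ for some $c_*>0$. As $T/n\to0$, we have $\min_t\sigma_t\ge c_*$ w.p.a.1.

Define
$$e_t=n^{-1/2}\|(M-\tilde M)\xi_t\|,\qquad r_t=n^{-1/2}\big\{\xi_t'A(M-\tilde M)\xi_t-\operatorname{tr}A(M-\tilde M)\big\}.$$
By (A4) and (9), the mean of $\sum_t(e_t^2+r_t^2)$ given $\mathcal F_{T_1}$ is at most $CT|M-\tilde M|^2=o_p(1)$. So $\sum_t(e_t^2+r_t^2)=o_p(1)$. Since $|\hat\sigma_t-\sigma_t|\le Ce_t$, we have $\min_t\hat\sigma_t\ge c_*/2$ w.p.a.1.

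Let $w_t=AZ_t/\|AZ_t\|$ if $\sigma_t\ge c_*$, and $w_t=l_n/\sqrt n$ otherwise. Put $S_t=w_t'\xi_t$, so that $\mathrm ES_t^2=1$. By (11),
$$\frac{\hat\nu-\nu}{\widehat{\rm se}}=\frac1{\sqrt{T_2}}\sum_t\frac{\sigma_tS_t+r_t}{\hat\sigma_t}+o_p(1).$$
By Cauchy–Schwarz, the sum on the right differs from $T_2^{-1/2}\sum_tS_t$ by at most
$$C\Big(T_2^{-1}\sum_tS_t^2\Big)^{1/2}\Big(\sum_te_t^2\Big)^{1/2}+C\Big(\sum_tr_t^2\Big)^{1/2}=o_p(1).$$

Order the terms $T_2^{-1/2}w_{it}\xi_{it}$ by $t$ and then by $i$, revealing $Z_t$ before $\xi_t$. By B1 they form a martingale difference array whose conditional variances sum to exactly one. Since $\sum_i(AZ_t)_i^4\le\|A\|_{\rm rc}^4\sum_iZ_{it}^4$, their fourth moments sum to at most $C/N$. An array with these two properties has a standard normal limit (Hall and Heyde, 1980, Corollary 3.1).

Finally, $T_2^{-1}\sum_t\hat\sigma_t^2=O_p(1)$. By Jensen's inequality, $T_2/\sum_t\hat\sigma_t^{-1}=O_p(1)$. With $\Gamma\ge c$, this gives $\widehat{\rm se}=O_p(N^{-1/2})$. ∎
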